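# On the Vapnik–Chervonenkis inequality for Markov chains that need not mix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_i\}$ be a Markov chain, and let $\{W_i\}$ be martingale differences driven by it. The sum $\sum_{i=1}^n g(X_{i-1})W_i$ obeys Hoeffding's inequality for each fixed $g$, but its supremum over indicators of half-lines can be of order $n$. We show that one condition restores the uniform theory for fixed designs: the state $m$ steps later predicts $W_i$ only to order $m^{-1/2}$. The supremum over a class of VC dimension $d$ is then sub-Gaussian at scale $\sqrt{nd}$, and the dependence on the condition is optimal. The condition holds for every random walk on a commutative group, whatever the dimension and the law of the steps. It also holds for Gaussian auto-regressions of any order that are non-expansive, or linear and non-explosive. As an application, we obtain rates for least squares from the entropy of the observed design alone.

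## 1 Introduction

Least squares theory for time series rests on inequalities for the weighted sums
$$M_n(g)=\sum_{i=1}^n g(X_{i-1})W_i$$
that hold simultaneously for all $g$ in a class $\mathcal G$. Here the $W_i$ are martingale differences, and $X_{i-1}$ is known before $W_i$ is drawn. For a single $g$ the dependence costs nothing (van de Geer [19], Corollary 2.3). For a class it does, because the natural norm
$$\|g\|_n=\Big(\frac1n\sum_{i=1}^n g^2(X_{i-1})\Big)^{1/2}$$
is itself a function of the $W_i$. We ask when this feedback can be ignored.

We first recall the result without feedback and discuss earlier extensions. Section 2 introduces our condition and a pointwise inequality. The uniform inequalities are in Section 3, and Section 4 applies them to auto-regression.

Throughout, $C$ is a universal constant that may change from line to line. We put $\psi(x)=\exp[x^2]-1$ and write $\|\cdot\|_\psi$ for the Orlicz norm. Classes of functions are countable, or contain a countable subclass that is dense on every finite set.

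**Definition 1.1.** *Let $\mathcal G$ consist of functions bounded by 1. Let $D(t)$ be the supremum, over probability measures $Q$, of the $t$-packing number of $\mathcal G$ in $L_2(Q)$. Put*
$$J(\delta)=\int_0^\delta\sqrt{\log(1+D(t))}\,dt,\qquad J^*=\int_0^1\sqrt{\log(1+D(t))}\,\log\frac et\,dt .$$

For indicators of a class of sets of VC dimension $d\ge1$, Haussler's bound [10] gives $J(1)\le J^*\le C\sqrt d$. Also $J^*<\infty$ whenever $\log D(t)=O(t^{-\alpha})$ with $\alpha<2$.

**Theorem 1.2.** *(See [20], Section 2.2.) If the $X_i$ are non-random, and the $W_i$ are independent and centered with $\|W_i\|_\psi\le c$, then*
$$\big\|\sup_{g\in\mathcal G}|M_n(g)|\big\|_\psi\le Cc\sqrt n\,J(1).$$

Behind this is Dudley's bound, which we use in the following form ([21], Section 8.1). Let $T$ lie in the Euclidean ball of radius $r$ about zero, with covering numbers $N(t)$, and put $I=\int_0^r\sqrt{\log(1+N(t))}\,dt$. For a vector $\varepsilon$ of independent symmetric signs and $v\ge1$,
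$$\mathbf E\sup_{z\in T}|\varepsilon\cdot z|\le CI,\qquad \mathbf P\Big(\sup_{z\in T}|\varepsilon\cdot z|>C(I+r\sqrt v)\Big)\le e^{-v}.\tag{1.1}$$

With feedback, Theorem 1.2 is false. Take independent symmetric signs $W_i$ and $X_i=\sum_{j\le i}2^{-j}W_j$. Then $X_{i-1}<X_n$ exactly when $W_i=1$, so
$$\mathbf E\sup_t\sum_{i=1}^n1\{X_{i-1}<t\}W_i=\frac n2.\tag{1.2}$$
In particular, the decoupling inequalities for martingales [8] are not available for supremum norms.

Three kinds of remedy are known.

* One may require a net that is chosen before the data are seen. This is the partitioning entropy of [19]; see also Nishiyama [17]. Rakhlin, Sridharan and Tewari [18] allow predictable nets and characterize the worst case over all designs. In that worst case, half-lines are already too rich.
* One may cut the sample into nearly independent pieces, by mixing (Yu [22]) or by regeneration (Levental [14], Jerison [12]). This excludes transient random walks.
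* One may assume that all conditional laws of the design have bounded densities with respect to a single probability measure [6], [7], [9]. The resulting inequalities depend on the density bound.

We use a different property. In (1.2), the final state reveals every $W_i$. We require instead that
$$\mathbf E(W_i\mid X_{i-1},X_{i+m-1})\quad\text{is of order }\kappa/\sqrt m .$$
Our main result, Theorem 3.1, is that Theorem 1.2 then holds with $\kappa J^*$ in place of $cJ(1)$. No stationarity, recurrence or density is needed.

For instance, let $X_i$ be a sum of i.i.d. steps in any commutative group, and let $W_i$ be a centered function of the $i$-th step, with $\|W_i\|_\psi\le c$. For every class $\mathcal A$ of VC dimension $d$ we obtain
$$\mathbf P\Big(\sup_{A\in\mathcal A}\Big|\sum_{i=1}^n1_A(X_{i-1})W_i\Big|\ge a\Big)\le2\exp\Big[-\frac{a^2}{Cc^2nd}\Big].\tag{1.3}$$
By (1.2), independent steps with different laws would not do. The nearest result for walks that we know of concerns half-lines and the simple walk on $\mathbf Z$, where Assaf, Forman and Pitman [3] describe the process exactly.

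The proofs use that every Markov chain falls into independent pieces once it is pinned down at a set of times. We pin it on all dyadic grids and symmetrize separately at each level. Several ingredients are borrowed. Telescoping through conditional expectations is McLeish's device [16], although he conditions on the past. Subtracting the drift of a bridge comes from the enlargement of filtrations [11]. The information that a late position of a walk carries about its first step is central in Kaimanovich and Vershik [13].

## 2 Hoeffding's inequality along bridges

Let $X_0,\ldots,X_n$ be a Markov chain in a standard Borel space, and let $\mathcal F_i=\sigma(X_0,\ldots,X_i)$. The transitions may depend on time, and we are free to include time in the state. Let $W_i$ be a real function of $(X_{i-1},X_i)$ with $\mathbf E(W_i|\mathcal F_{i-1})=0$. Define
$$U_{i,s}=\mathbf E(W_i\mid X_{i-1},X_s),\qquad 1\le i\le s\le n.$$

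**Assumption 2.1.** (The memory condition.) For all $i\le s$, with $m=s-i+1$,
$$\mathbf E\Big(\psi\Big(\frac{\sqrt m\,|U_{i,s}|}{\kappa}\Big)\,\Big|\,X_{i-1}\Big)\le1,\quad\text{a.s.}$$

For $s=i$ this is the sub-Gaussian condition of [19]. If that condition holds with constant $c$, Jensen's inequality gives Assumption 2.1 with $\kappa=c\sqrt n$. In the next two lemmas, $\kappa$ does not grow with $n$.

**Lemma 2.2.** *(Random walks.) Let $\xi_1,\xi_2,\ldots$ be i.i.d. in a standard Borel space, and let $X_i=\sum_{j\le i}\delta_{\xi_j}$. Suppose that, given $X_{i-1}$, the variable $W_i=w_i(X_{i-1},\xi_i)$ is centered and has Orlicz norm at most $c$. Then Assumption 2.1 holds with $\kappa=Cc$.*

**Proof.** The pair $(X_{i-1},X_s)$ carries the same information as $X_{i-1}$ and the unordered sample $\xi_i,\ldots,\xi_s$. By exchangeability,
$$U_{i,s}=\frac1m\sum_{j=i}^s w_i(X_{i-1},\xi_j).$$
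Given $X_{i-1}$, this is an average of $m$ independent centered sub-Gaussian variables. □

Every symmetric function of $\xi_1,\ldots,\xi_i$ is a function of this $X_i$. The lemma therefore covers random walks on commutative groups, with any deterministic trend. It also covers running quantiles and estimators recomputed from the first $i$ observations.

**Lemma 2.3.** *(Auto-regressions.) Let $Y_i=f_i(Y_{i-1},\ldots,Y_{i-p})+\xi_i$ take values in a Euclidean space. Let the $\xi_i$ be independent $N(0,\sigma^2I)$, independent of the initial values. Take $X_i=(Y_i,\ldots,Y_{i-p+1})$ and $W_i=e\cdot\xi_i$, with $e$ a unit vector.*

*(i) If $|f_i(x)-f_i(y)|\le\max_{k\le p}|x_k-y_k|$ for all $i,x,y$, then Assumption 2.1 holds with $\kappa=Cp\sigma$, in every dimension.*

*(ii) Suppose that the $Y_i$ are real, that $f_i(x)=\sum_k\theta_kx_k$, and that the roots $\rho_1,\ldots,\rho_p$ of $z^p-\sum_k\theta_kz^{p-k}$ lie in the closed unit disc. Then Assumption 2.1 holds with $\kappa=C2^p\sqrt p\,\sigma$.*

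**Proof.** Take $\sigma=1$ and condition on $X_{i-1}$. We may assume $m\ge2p$, since otherwise Jensen's inequality suffices.

(i) We couple by a change of measure, as in [2]. Fix $\lambda\ne0$. Let $r_j=|\lambda|$ for $j\le i$, let $r_j$ decrease linearly to zero at $j=s-p+1$, and let it stay zero afterwards. Put $\Delta_j=0$ for $j<i$, and $\Delta_i=h_i=\lambda e$. For $i<j\le s$, let
$$G_j=f_j(Y_{j-1}+\Delta_{j-1},\ldots,Y_{j-p}+\Delta_{j-p})-f_j(Y_{j-1},\ldots,Y_{j-p}).$$
Let $\Delta_j$ be the projection of $G_j$ on the ball of radius $r_j$, and put $h_j=\Delta_j-G_j$. As $|G_j|\le r_{j-p}$, we have $|h_j|\le2p|\lambda|/m$ for $j>i$.

The $h_j$ are predictable. The path $Y+\Delta$ solves the recursion with noise $\xi+h$, and it ends in the same state $X_s$ as $Y$. By Girsanov's formula,
$$\mathbf E\Big(\exp\Big[-\sum_{j=i}^s\big(h_j\cdot\xi_j+\tfrac12|h_j|^2\big)\Big]\,\Big|\,X_s\Big)=1.$$
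Jensen's inequality now gives
$$-\lambda U_{i,s}\le\mathbf E\Big(\sum_{j>i}h_j\cdot\xi_j\,\Big|\,X_s\Big)+O(\lambda^2),$$
with a non-random remainder. Divide by $|\lambda|$, take exponential moments, and let $\lambda\to0$ from either side. This yields $\mathbf E\exp[tU_{i,s}]\le\exp[2p^2t^2/m]$ for all real $t$.

(ii) Put $N=\lfloor(m-1)/p\rfloor\ge m/(2p)$, and consider the real polynomial
$$q(z)=\prod_{k=1}^p\Big(1-\frac1N\sum_{l=1}^N(\rho_kz)^l\Big)=1+\sum_{l=1}^{m-1}q_lz^l.$$
On the unit circle each factor is bounded by 2, and is within $N^{-1/2}$ of 1 in $L_2$. Hence $\sum_lq_l^2\le4^p/N$.

The polynomial $\tilde q(z)=z^{m-1}q(1/z)$ is divisible by $\prod_k(z-\rho_k)$, so it annihilates the companion matrix $\Phi$. The covariance of $X_s$ with $W_i+\sum_lq_lW_{i+l}$ is, up to sign, the first column of $\tilde q(\Phi)$. These Gaussian variables are therefore independent. Thus $U_{i,s}=-\mathbf E(\sum_lq_lW_{i+l}|X_s)$, which is centered Gaussian with variance at most $4^p/N$. □

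We now return to a general chain. Let $2^{R-1}<n\le2^R$. For $0\le j\le R$, cut $\{1,\ldots,n\}$ after each multiple of $m_j=2^{R-j}$. This gives at most $2^j$ *blocks of level $j$*. The *segment* of a block $\{a+1,\ldots,b\}$ is $(X_a,\ldots,X_b)$. Let $\mathcal S_j$ be generated by the endpoints of all segments of level $j$, so that $\mathcal S_j\subset\mathcal S_{j+1}$.

By the Markov property, the segments of level $j$ are independent given $\mathcal S_j$. Moreover, let $s$ be the last element of the block containing $i$. For functions of $X_{i-1},\ldots,X_s$, conditioning on $\mathcal F_{i-1}\vee\mathcal S_j$ is the same as conditioning on $(X_{i-1},X_s)$. Define
$$U_i^j=\mathbf E(W_i|\mathcal F_{i-1}\vee\mathcal S_j)=U_{i,s},\qquad \tilde W_i^j=W_i-U_i^j,$$
$$V_i^j=U_i^{j+1}-U_i^j=\tilde W_i^j-\tilde W_i^{j+1},\qquad \omega_i^j=(\tilde W_i^j)^2+\mathbf E\big((\tilde W_i^j)^2|\mathcal F_{i-1}\vee\mathcal S_j\big).$$
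Each of these depends only on the segment of the level $j$ block containing $i$. We have $\tilde W^R=0$ and $\mathbf E(V_i^j|\mathcal F_{i-1}\vee\mathcal S_j)=0$.

Under Assumption 2.1, the indices $i$ in a block of level $j<R$ can be given labels $k_i\in\{1,\ldots,m_j\}$, each label used at most twice, such that
$$\|U_i^j\|_\psi\vee\|V_i^j\|_\psi\le\frac{2\kappa}{\sqrt{k_i}},\qquad \big\|(\omega_i^j)^{1/2}\big\|_\psi\le3\kappa.\tag{2.1}$$
Indeed, take $k_i=s'-i+1$, where $s'$ ends the level $j+1$ block containing $i$.

The pointwise inequality that we need is the self-normalized inequality of Bercu and Touati [4], applied along the bridges.

**Lemma 2.4.** *If each $h_i$ is $\mathcal F_{i-1}\vee\mathcal S_j$-measurable, then*
$$\mathbf E\Big(\exp\Big[\sum_ih_i\tilde W_i^j-\frac12\sum_ih_i^2\omega_i^j\Big]\,\Big|\,\mathcal S_j\Big)\le1.$$

**Proof.** The $\tilde W_i^j$ are martingale differences for the filtration $\mathcal F_i\vee\mathcal S_j$. Since $\exp[x-x^2/2]\le1+x+x^2/2$ for all real $x$, the partial products form a supermartingale. □

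For a function $h$ and a vector $c$, write $\langle h,c\rangle=\sum_ih(X_{i-1})c_i$.

**Corollary 2.5.** *Let $\mathcal H$ be an $\mathcal S_j$-measurable set of at most $N$ functions, and let $\mathcal H'$ be any random subset of it. Then*
$$\mathbf E\max_{h\in\mathcal H'}|\langle h,\tilde W^j\rangle|\le\Big(2\log(2N)\,\mathbf E\max_{h\in\mathcal H'}\langle h^2,\omega^j\rangle\Big)^{1/2}.$$

**Proof.** For $\lambda>0$, Lemma 2.4 and Jensen's inequality give
$$\mathbf E\max_{h\in\mathcal H}\Big(\lambda|\langle h,\tilde W^j\rangle|-\frac{\lambda^2}2\langle h^2,\omega^j\rangle\Big)\le\log(2N).$$
Restrict the maximum to $\mathcal H'$ and optimize over $\lambda$. □

## 3 Uniform inequalities for weighted sums

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that the functions in $\mathcal G$ are bounded by 1. Then*
$$\big\|\sup_{g\in\mathcal G}|M_n(g)|\big\|_\psi\le C\kappa\sqrt n\,J^*.$$

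We begin with symmetrization at a single level.

**Lemma 3.2.** *Let each $c_i$ be an integrable function of the segment of the level $j$ block containing $i$. Put $a_B=\sum_{i\in B}|c_i|$ for the blocks $B$ of level $j$. Let $\mathcal H$ be an $\mathcal S_j$-measurable subset of $\{g-g':g,g'\in\mathcal G\}$ or of $\{(g-g')^2:g,g'\in\mathcal G\}$, and let*
$$r^2=\sup_{h\in\mathcal H}\sum_Ba_B\sum_{i\in B}|c_i|h^2(X_{i-1}).$$
*Then for $0<\delta\le1$,*
$$\mathbf E\sup_{h\in\mathcal H}\big|\langle h,c\rangle-\mathbf E(\langle h,c\rangle|\mathcal S_j)\big|\le CJ(\delta)\,\mathbf E\Big[\Big(\sum_Ba_B^2\Big)^{1/2}+\frac r\delta\Big].$$

**Proof.** Given $\mathcal S_j$, the class $\mathcal H$ is fixed, and the processes $z_B(h)=\sum_{i\in B}c_ih(X_{i-1})$ are independent. By symmetrization ([20], Section 2.3), the left side is at most $2\mathbf E\sup_h|\sum_B\varepsilon_Bz_B(h)|$.

Now fix the whole path. The measure $\nu=\sum_Ba_B\sum_{i\in B}|c_i|\delta_{X_{i-1}}$ has mass $a^2=\sum_Ba_B^2$. By Cauchy–Schwarz,
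$$\sum_B\big(z_B(h)-z_B(h')\big)^2\le\int(h-h')^2d\nu,\qquad \sum_Bz_B^2(h)\le r^2.$$
The class $\mathcal H$ is covered by $D(t/8)^2$ balls of radius $ta$ in $L_2(\nu)$. So (1.1) bounds the expectation over the signs by $CaJ(r/a)$. By concavity, $J(x)\le J(\delta)(1+x/\delta)$, and the lemma follows. □

**Proof of Theorem 3.1.** Steps 1 and 2 show that
$$\mathbf E\sup_g|M_n(g)|\le C\kappa\sqrt n\,J^*.\tag{3.1}$$
Let $j_0\ge0$ be the least integer with $2^{j_0/2}\ge J(1)$. Then $2^{j_0/2}\le2J(1)$. If $j_0\ge R$, then (3.1) follows from $\sum_i\mathbf E|W_i|\le C\kappa n$. So let $j_0<R$, and put $\delta_j=2^{-(j-j_0)/4}$.

*Step 1. Nets determined by $\mathcal S_j$.* Fix $j_0\le j<R$. For $i$ in a block $B$ of level $j$, put
$$c_i=|V_i^j|\sum_{l\in B}|V_l^j|+\omega_i^j+\omega_i^{j+1},\qquad \mu_j=\sum_ic_i\delta_{X_{i-1}},\qquad \bar\mu_j=\mathbf E(\mu_j|\mathcal S_j).$$
By (2.1), $\|\sum_{l\in B}|V_l^j|\|_4\le C\kappa\sqrt{m_j}$. Hence
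$$\Big\|\sum_{i\in B}c_i\Big\|_2\le C\kappa^2m_j,\qquad \mathbf E\mu_j(1)\le C\kappa^2n.\tag{3.2}$$

Choose a maximal $\delta_j\bar\mu_j(1)^{1/2}$-separated subset of $\mathcal G$ in $L_2(\bar\mu_j)$, greedily along an enumeration. It is $\mathcal S_j$-measurable and has at most $D(\delta_j)$ elements. Let $\pi_jg$ be its first element nearest to $g$, and let
$$r_j^2=\sup_g\mu_j\big((g-\pi_jg)^2\big).$$
Apply Lemma 3.2 to the squared differences, with $\delta=1$. There $r\le4(\sum_Ba_B^2)^{1/2}$, so (3.2) gives
$$\mathbf E\sup_{g,g'}\big|(\mu_j-\bar\mu_j)\big((g-g')^2\big)\big|\le CJ(1)2^{j/2}\kappa^2m_j\le C\kappa^2n\delta_j^2.$$
Thus the net is also good for the actual path:
$$\mathbf Er_j^2\le C\kappa^2n\delta_j^2.\tag{3.3}$$

*Step 2. Chaining in $g$ and in time together.* For $j_0\le k<R$, summation by parts gives
$$M_n(g)=\langle g,U^k\rangle+\langle\pi_kg,\tilde W^k\rangle+\sum_{j=k}^{R-1}\langle g-\pi_jg,V^j\rangle+\sum_{j=k+1}^{R-1}\langle\pi_jg-\pi_{j-1}g,\tilde W^j\rangle.\tag{3.4}$$

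The $j$-th term of the first sum has mean zero given $\mathcal S_j$. We apply Lemma 3.2 with the weights $V^j$ and $\delta=\delta_j$. By the choice of $\mu_j$, we have $r\le r_j$ and $\sum_Ba_B^2\le\mu_j(1)$. Therefore
$$\mathbf E\sup_g|\langle g-\pi_jg,V^j\rangle|\le C\kappa\sqrt n\,J(\delta_j).\tag{3.5}$$

In the second sum, $h=\pi_jg-\pi_{j-1}g$ ranges over an $\mathcal S_j$-measurable set of at most $D(\delta_j)^2$ functions. The weights $\omega^j$ are part of both $\mu_j$ and $\mu_{j-1}$, so $\langle h^2,\omega^j\rangle\le2r_j^2+2r_{j-1}^2$. Corollary 2.5 and (3.3) give
$$\mathbf E\sup_g|\langle\pi_jg-\pi_{j-1}g,\tilde W^j\rangle|\le C\kappa\sqrt n\,\delta_j\sqrt{\log(1+D(\delta_j))}\le C\kappa\sqrt n\,J(\delta_j).\tag{3.6}$$

Now take $k=j_0$. By (2.1), the first term of (3.4) contributes at most
$$\sum_i\mathbf E|U_i^k|\le C\kappa2^k\sqrt{m_k}\le C\kappa\sqrt n\,J(1).$$
By Corollary 2.5, the second term obeys the same bound. Since $\sum_{j\ge j_0}J(\delta_j)\le CJ^*$, we have proved (3.1).

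*Step 3. The tail.* Put $Z_{t,t'}=\sup_g|M_{t'}(g)-M_t(g)|$. Given $\mathcal F_t$, the rest of the chain satisfies Assumption 2.1 with the same $\kappa$. So (3.1) gives $\mathbf E(Z_{t,t'}|\mathcal F_t)\le A\sqrt{t'-t}$, with $A=C\kappa J^*\ge\kappa$.

Fix an integer $1\le k\le n$, and put $m=\lceil n/k\rceil$ and $a=16A\sqrt m$. Let $\tau_0=0$, and let $\tau_{l+1}$ be the first $t\le n$ after $\tau_l$ with $Z_{\tau_l,t}>a$, or $\infty$ if there is none. On $\{\tau_l<\infty\}$, Doob's inequality gives
$$\mathbf P(\tau_{l+1}\le\tau_l+m\mid\mathcal F_{\tau_l})\le1/16.$$
If $\tau_{2k}\le n$, at least $k$ of the first $2k$ gaps are at most $m$. This has probability at most $\binom{2k}k16^{-k}\le4^{-k}$. Otherwise
$$Z_{0,n}\le2ka+\sum_{l\ge1:\,\tau_l\le n}|W_{\tau_l}|\le2ka+\Big(2k\sum_iW_i^2\Big)^{1/2}.$$
Because $\mathbf E\exp[\sum_iW_i^2/\kappa^2]\le2^n$, we have $\sum_iW_i^2\le\kappa^2(n+k)$ except with probability $e^{-k}$. Hence
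$$\mathbf P\big(Z_{0,n}>CA\sqrt{nk}\big)\le2e^{-k}.$$
For $k>n$ the same bound follows from $Z_{0,n}^2\le n\sum_iW_i^2$. This proves the theorem. □

Steps 1 and 2 use only the unconditional bound $\|U_{i,s}\|_4\le C\kappa/\sqrt m$. For random walks, (3.1) therefore needs just four moments of the $W_i$.

**Corollary 3.3.** *(The Vapnik–Chervonenkis inequality.) Under Assumption 2.1, for every class $\mathcal A$ of VC dimension $d\ge1$ and all $a>0$,*
$$\mathbf P\Big(\sup_{A\in\mathcal A}|M_n(1_A)|\ge a\Big)\le2\exp\Big[-\frac{a^2}{C\kappa^2nd}\Big].$$

Together with Lemma 2.2 this gives (1.3), since taking preimages does not increase the VC dimension.

The corollary also applies when $\kappa$ grows. Let $X_i=\xi_1\cdots\xi_i$ be a random walk on any countable group, and let $W_i=w(\xi_i)$ be bounded and centered. If the tail sigma-algebra of the walk is trivial, then $\mathbf E(W_1|X_m)\to0$ by reverse martingale convergence. So $\kappa=o(\sqrt n)$, and $M_n/n\to0$ in probability, uniformly over every VC class.

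The proof of Theorem 3.1 also gives equicontinuity for the random metric.

**Corollary 3.4.** *Let $J^*<\infty$. There is a function $\gamma$, depending only on $D$, with $\gamma(\delta)\to0$ as $\delta\to0$, such that under Assumption 2.1*
$$\mathbf E\sup_{\|g-g'\|_n\le\delta}|M_n(g)-M_n(g')|\le\kappa\sqrt n\,\gamma(\delta),\qquad0<\delta\le1.$$

**Proof.** Fix $k\ge j_0$. If $k\ge R$, Cauchy–Schwarz gives the bound $C\kappa\sqrt n\,2^{k/2}\delta$. Otherwise use (3.4) for $g$ and for $g'$. The two sums are handled by (3.5) and (3.6).

Put $h=g-g'$. Then $\sum_i|h(X_{i-1})|^3\le2n\delta^2$, while (2.1) gives $\mathbf E\sum_i|U_i^k|^{3/2}\le C\kappa^{3/2}2^km_k^{1/4}$. By Hölder's inequality, the first term of (3.4) contributes at most $C\kappa\sqrt n\,2^{k/2}\delta^{2/3}$.

For the second term we use Corollary 2.5, together with
$$\langle(\pi_kg-\pi_kg')^2,\omega^k\rangle\le6r_k^2+3\langle h^2,\omega^k\rangle\le6r_k^2+6\delta\Big(n\sum_i(\omega_i^k)^2\Big)^{1/2}.$$
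The right side has mean at most $C\kappa^2n(\delta_k^2+\delta)$. We may therefore take
$$\gamma(\delta)=C\inf_{k\ge j_0}\Big\{\sum_{j\ge k}J(\delta_j)+2^{k/2}\delta^{2/3}+\sqrt{\delta\log(1+D(\delta_k))}\Big\}.\qquad□$$

Suppose that the chain and the $W_i$ are stationary and ergodic, with $\kappa$ bounded in $n$. On a countable VC class the random metric then converges uniformly (Adams and Nobel [1]). Corollary 3.4 and the martingale central limit theorem thus give the uniform central limit theorem for $M_n/\sqrt n$.

Next we show that the dependence on $\kappa$, $n$ and $d$ in Corollary 3.3 cannot be improved. Among linear Gaussian auto-regressions, Lemma 2.3 covers exactly those for which every VC class has the rate $\sqrt n$.

**Proposition 3.5.** *(i) Let $n=dN$ and $1\le K\le\sqrt N$. There are a chain with $|W_i|=1$ satisfying Assumption 2.1 with $\kappa=2K$, and a class of VC dimension at most $d$, such that*
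$$\mathbf E\sup_AM_n(1_A)\ge K\sqrt{nd}/2.$$

*(ii) If the linear model of Lemma 2.3 has a root $\rho$ with $|\rho|>1$, there is a class of VC dimension at most 2, with time included in the state, such that for all $n$*
$$\mathbf E\sup_AM_n(1_A)\ge n\sigma\sqrt{(1-|\rho|^{-2})/(2\pi)}.$$

**Proof.** (i) Take independent signs $\xi_i,\zeta_i$ with $\mathbf E\xi_i=0$ and $\mathbf E\zeta_i=\eta=K/\sqrt N$, and put $W_i=\xi_i\zeta_i$. Divide time into $d$ epochs of length $N$. Let $X_i$ record $i$, $\zeta_i$, and the $\xi_j$, $j\le i$, of the current epoch. For $s>i$ we have $U_{i,s}=\eta\xi_i$ within an epoch, and $U_{i,s}=0$ otherwise. This gives the value of $\kappa$.

Let $T_{i-1}$ be the sum of $2^{-j}\xi_j$ over the $j<i$ in the epoch of $i$. Consider the sets $\{T_{i-1}<t\}$, with a separate threshold $t$ in each epoch. They have VC dimension at most $d$. As in (1.2), one of them selects exactly the $i$ with $\xi_i=1$. The resulting sum has mean $n\eta/2$.

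(ii) Dividing the characteristic polynomial by $z-\rho$ gives a linear function $Z_i$ of $X_i$ with $Z_i=\rho Z_{i-1}+W_i$. The sets $\{\mathrm{Re}(\rho^it-\rho Z_{i-1})>0\}$, $t\in\mathbf C$, have VC dimension at most 2. For $t=\lim_i\rho^{-i}Z_i$ we have
$$\rho^it-\rho Z_{i-1}=\sum_{j\ge i}\rho^{i-j}W_j.$$
The real part is Gaussian, has covariance $\sigma^2$ with $W_i$, and has variance at most $\sigma^2/(1-|\rho|^{-2})$. So each term of the sum has mean at least $\sigma\sqrt{(1-|\rho|^{-2})/(2\pi)}$. □

Rates of convergence require a bound that improves when $\|g\|_n$ is small. At the price of logarithmic factors, we can give one that involves only the *empirical entropy* $H_n(t)$. This is the logarithm of the $t$-covering number of $\mathcal G$ for $\|\cdot\|_n$. In contrast with the partitioning entropy, the centers of the covering may depend on the whole path.

**Theorem 3.6.** *Suppose that Assumption 2.1 holds and $n\ge2$. Let $\mathcal G$ be any class of real functions. For $\delta,\phi,u>0$, put $v=1+u+\log n$ and*
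$$F=\Big\{\int_0^\delta H_n^{1/2}(t)\,dt\le\phi\Big\}.$$
*Except with probability at most $Ce^{-u}+C(\log n)\mathbf P(F^c)$, we have for all $g\in\mathcal G$*
$$M_n(g)\le C\kappa(\log n)^{3/2}\sqrt{vn}\,(\phi+\delta\sqrt v)\Big(1+\frac{\|g\|_n^2}{\delta^2}\Big).$$

**Proof.** Let $\Gamma=C\kappa^2v\log n$, with $C$ large. Call a block $B$ of level $j<R$ *good* if
$$\sum_{i\in B}(V_i^j)^2\le\Gamma\quad\text{and}\quad\max_{i\in B}\,(\omega_i^j\vee\omega_i^{j+1})\le\Gamma/4.$$
Use (2.1), the inequality $\|(\sum Z_i^2)^{1/2}\|_\psi^2\le\sum\|Z_i\|_\psi^2$, and a union bound. They show that, except with probability $e^{-v}$, all blocks are good and $\sum_i(U_i^0)^2\le\Gamma$.

Put $Q=\phi/\delta+\sqrt v$ and $\beta=Q/(\delta\sqrt{n\Gamma})$. Fix $j<R$. For the blocks of level $j$, define
$$\ell_B(g)=\beta\sum_{i\in B}g(X_{i-1})V_i^j-\beta^2\Gamma\sum_{i\in B}g^2(X_{i-1}),\qquad z_B(g)=1\{B\text{ good}\}\,e^{\ell_B(g)}-1.$$
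The variable $z_B$ depends only on the segment of $B$, and it has three further properties.

(a) On a good block $\ell_B\le1/4$. So $|z_B|\le1$, and on good blocks $\ell_B=\log(1+z_B)\le z_B-z_B^2/4$.

(b) We have $\mathbf E((1+z_B)^2|\mathcal S_j)\le1$. To see this, apply Lemma 2.4 on $B$ at level $j$ with the weights $4\beta g(X_{i-1})$, and at level $j+1$ with the opposite weights. As $V^j=\tilde W^j-\tilde W^{j+1}$, Cauchy–Schwarz gives
$$\mathbf E\Big(\exp\Big[\sum_{i\in B}\big(2\beta g(X_{i-1})V_i^j-4\beta^2g^2(X_{i-1})(\omega_i^j+\omega_i^{j+1})\big)\Big]\,\Big|\,\mathcal S_j\Big)\le1.$$
On a good block the exponent is at least $2\ell_B$.

(c) The vector $z=(z_B)$ satisfies $|z(g)-z(g')|\le(4Q/\delta)\|g-g'\|_n$. Indeed, the gradient of $z_B$ in the values $(g(X_{i-1}))_{i\in B}$ has length at most $\beta\sqrt\Gamma\sup_{x\ge0}(1+2x)e^{x-x^2}\le4\beta\sqrt\Gamma$.

We now symmetrize with a quadratic offset, in the manner of [15]. Let $z'$ be computed from a second path, independent of the first and with the same law given $\mathcal S_j$. Fix $g$, and put $b=\sum_B\mathbf E(z_B^2|\mathcal S_j)$. By (a) and (b), the sum $\sum_B(z_B'+z_B'^2/4)$ has conditional mean at most $-b/4$ and conditional variance at most $2b$. By Chebyshev's inequality, it is at most 4 with conditional probability at least $1/2$. Hence, for $t>0$,
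$$\begin{aligned}\mathbf P\Big(\sup_g\sum_B\big(z_B-\tfrac14z_B^2\big)>2t+4\Big)&\le2\,\mathbf P\Big(\sup_g\sum_B\big(z_B-z_B'-\tfrac14z_B^2-\tfrac14z_B'^2\big)>2t\Big)\\&\le4\,\mathbf P\Big(\sup_g\big(\varepsilon\cdot z-\tfrac14|z|^2\big)>t\Big).\end{aligned}\tag{3.7}$$
In the last step we exchanged the segments of the two paths according to independent signs $\varepsilon_B$.

Fix a path in $F$. Take a minimal $\delta$-net of $\mathcal G$ for $\|\cdot\|_n$. It has at most $\exp[Q^2]$ elements, because $\delta H_n^{1/2}(\delta)\le\phi$. Let $\bar z$ be the value of $z$ at the net point nearest to $g$. Then
$$\varepsilon\cdot z-\tfrac14|z|^2\le\big(\varepsilon\cdot\bar z-\tfrac18|\bar z|^2\big)+\tfrac14|z-\bar z|^2+\varepsilon\cdot(z-\bar z).$$
At each net point, the first term exceeds $x$ with probability at most $e^{-x/4}$. By (c), the second term is at most $4Q^2$. By (c) and (1.1), the third is at most $CQ^2$ for all $g$, except with probability $e^{-v}$. So for $t=CQ^2$ the right side of (3.7) is at most $8e^{-v}+4\mathbf P(F^c)$.

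Outside the exceptional events of all levels, (a) gives $\sum_B\ell_B(g)\le CQ^2$ for every $g$. In other words,
$$\langle g,V^j\rangle\le C\sqrt{n\Gamma}\,Q\delta\,\big(1+\|g\|_n^2/\delta^2\big).$$
By Cauchy–Schwarz, the same bound holds for $\langle g,U^0\rangle$. It remains to add the $R+1\le C\log n$ terms in $W=U^0+\sum_{j<R}V^j$. □

We do not know the best power of $\log n$ in Theorem 3.6, or whether $J^*$ can be replaced by $J(1)$ in Theorem 3.1.

## 4 Application to auto-regression

Consider the model
$$Y_i=g_{\theta_0}(X_{i-1})+W_i,\qquad i=1,\ldots,n,$$
with $\theta_0\in\Theta$, where $X_i$ and $W_i$ satisfy Assumption 2.1. The state may consist of lagged responses, as in Lemma 2.3. It may also be a random walk whose steps are correlated with the errors, as in Lemma 2.2.

Let $\hat\theta_n$ be a least squares estimator, and write $D_n(\theta,\vartheta)=\|g_\theta-g_\vartheta\|_n$. Let $H_n$ be the entropy of $\Theta$ for the random metric $D_n$. The next result is the counterpart of Theorem 4.1 of [19], with the empirical entropy in place of the partitioning entropy.

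**Theorem 4.1.** *Let $v$ and $F$ be as in Theorem 3.6. If*
$$\sqrt n\,\delta^2\ge C\kappa(\log n)^{3/2}\sqrt v\,(\phi+\delta\sqrt v),\tag{4.1}$$
*then*
$$\mathbf P\big(D_n(\hat\theta_n,\theta_0)>\delta\big)\le Ce^{-u}+C(\log n)\,\mathbf P(F^c).$$

**Proof.** Put $\hat g=g_{\hat\theta_n}-g_{\theta_0}$. By the definition of the estimator, $n\|\hat g\|_n^2\le2M_n(\hat g)$. On the event of Theorem 3.6, condition (4.1) gives $M_n(\hat g)\le n(\delta^2+\|\hat g\|_n^2)/8$. Together these imply $\|\hat g\|_n<\delta$. □

**Example 4.2.** (Linear auto-regression.) Let $g_\theta=\theta_1f_1+\cdots+\theta_rf_r$, $\theta\in\mathbf R^r$, where the $f_k$ are arbitrary measurable functions of the state. In [19], the Gram matrix is required to be comparable with a non-random matrix, and the probability that this fails remains in the bound. Here no such event is needed.

If $\|\hat g\|_n\ge\delta$, then a multiple $g$ of $\hat g$ satisfies $\|g\|_n=\delta$ and $n\delta^2\le2M_n(g)$. On the design, this $g$ equals its truncation at $\pm\delta\sqrt n$. The truncated functions form a VC-subgraph class. So on every path ([20], Section 2.6), their entropy is at most $Cr\log(C\delta\sqrt n/t)$ for $t\le\delta$.

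We apply Theorem 3.6 to this class, with $\phi=C\delta\sqrt{r\log n}$ and $\mathbf P(F^c)=0$, and argue as in Theorem 4.1. With $u=\log n$, this gives
$$\mathbf P\Big(D_n^2(\hat\theta_n,\theta_0)>\frac{C\kappa^2r\log^5n}{n}\Big)\le\frac Cn.$$
There is no regularization, and no assumption on the size or the conditioning of the regressors. For general predictable regressors with $r\ge2$, Chen, Qian, Rakhlin and Zhivotovskiy [7] show that no non-trivial scale-invariant bound exists.

**Example 4.3.** (Monotone regression on a random walk.) Let $Y_i=\theta_0(Z_{i-1})+W_i$, where $\theta_0:\mathbf R\to[0,1]$ is nondecreasing and $Z_0$ is fixed. Suppose that the pairs $(Z_i-Z_{i-1},W_i)$ are i.i.d., with $W_i$ centered and $\|W_i\|_\psi\le c$. Their joint law is otherwise arbitrary. The walk may be transient, and its steps may be heavy-tailed or singular.

By Lemma 2.2 we may take $\kappa=Cc$. On every path $H_n(t)\le C/t$ ([20], Theorem 2.7.5), so we may take $\phi=C\sqrt\delta$. By Theorem 4.1, least squares over the nondecreasing functions with values in $[0,1]$ satisfies
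$$D_n(\hat\theta_n,\theta_0)\le C\Big(\frac{c^2\log^4n}{n}\Big)^{1/3}+\frac{Cc\log^{5/2}n}{\sqrt n}$$
with probability at least $1-C/n$. Up to logarithms, this is the rate for a fixed design. Bertail, Durot and Fernández [5] obtain rates at a fixed point in this model. They assume that the regressor is Harris recurrent, and that the errors are independent and centered given the path of the regressor, which rules out the feedback allowed here.
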